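# Exact Koopman Linearization of Analytic Delay Equations at Stable, Nondegenerate, Nonresonant Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Poincaré linearization theorem for delay differential equations on their full, infinite-dimensional phase space. The equations are analytic and have an exponentially stable equilibrium at which the coefficient of the longest delay is invertible. Delayed feedback loops of relative degree $r$ are covered under the analogous condition. Under two nonresonance conditions, an analytic map on the basin of attraction carries the nonlinear semiflow to the linearized semigroup. This map is a diffeomorphism near the equilibrium, and it identifies two states only if their solutions merge. The first condition is Poincaré's, and the second arises at infinite frequency. Neither can be dropped. We then determine all Koopman eigenfunctions that are analytic at the equilibrium, prove a logarithmic Weyl law for their eigenvalues, and construct exactly invariant dictionaries of size $p$. For trajectories that are near the equilibrium after $T>1$ delay intervals, the resulting linear models have error $O(p^{-r(T-1)+\varepsilon})$ at all later times. No continuous $p$-dimensional encoding achieves a better order than $p^{-r\lfloor T\rfloor}$ uniformly near the equilibrium.

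## I. Introduction

Delayed feedback occurs in gene regulation, population dynamics and networked control. The state of the resulting delay differential equation (DDE) is a segment of its past, and its semiflow is smoothing and cannot be run backward in general [2].

Koopman methods look for observables of this state that evolve linearly. Rajkumar, Barman, Singh and Goswami [1] sample the history, apply kernel extended dynamic mode decomposition, and bound the one-step residual of the linear model. Their constants contain the norm of an inverse kernel matrix, so the bound does not imply convergence. Their work raises a more basic question: does a nonlinear DDE have an exact Koopman representation that retains its whole state, and how many observables does a given accuracy require?

For a stable, nonresonant equilibrium of an analytic ordinary differential equation, Poincaré's theorem [3] provides such a representation. Lan and Mezić [4] extended linearizations to the basin of attraction, and Mezić [5] developed the associated spectral expansions. These arguments use the backward flow. In infinite dimensions, even an invertible contraction may have no $C^1$ linearization [6].

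For DDEs, the available conjugacies concern part of the phase space. Hartman–Grobman theorems hold on attractors or finite-dimensional invariant manifolds [7], [8]. Normal forms, parameterizations and spectral submanifolds involve finitely many characteristic roots [9]–[11]. The closest Koopman result is that of Buza [12], who constructs smooth invariant foliations and eigenfunctions about stable equilibria of semiflows. Multiple exponential series for small solutions of scalar nonlinear DDEs go back to Wright [13], and the linear expansions are classical [14]. We know of no earlier theorem that conjugates such equations analytically to their linear parts on an open set of continuous histories.

We obtain one for analytic equations with a stable, nonresonant equilibrium and a nondegenerate longest delay (Assumptions 1 and 2). The main observation is that solving the equation backward costs derivatives, and that under multiplication of modes these costs add while the decay factors multiply. The backward solution therefore converges for all but finitely many types of interaction. Under these assumptions, the contributions are as follows.

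(i) *Exact linearization:* The semiflow is analytically conjugate to its linear part near the equilibrium, and the conjugacy extends to a semiconjugacy on the basin (Theorem 1).

(ii) *Necessity:* If either nonresonance condition fails, some polynomial nonlinearity with the same linear part is not analytically linearizable (Proposition 1).

(iii) *Koopman spectrum:* We list all eigenfunctions that are analytic at the equilibrium and count them by decay rate (Theorem 2).

(iv) *Linear surrogates without residual:* We construct invariant dictionaries whose error exponent near the equilibrium is optimal up to a lag of one delay interval (Theorem 3).

The truncation in (iv) is an instance of the principle that holomorphic maps preserve algebraic approximation exponents. This is due to Li and Zhang [15], who sharpened a theorem of Cohen and DeVore [16]. We prove the version we need directly, because our spaces must be invariant. The dictionaries depend on the equation, and we do not address how to learn them from data.

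**Notations:** Vectors carry the maximum norm $|\cdot|$, and matrices the induced norm. Real spaces are complexified when needed. A map is analytic if it is locally a norm-convergent power series. For a multi-index $\alpha$, we write $|\alpha|=\sum_j\alpha_j$ and $\alpha\cdot d=\sum_j\alpha_jd_j$. The letter $c$ denotes positive constants that may change between formulas.

## II. Preliminaries

### A. Delay Differential Equations

Measure time in units of the longest delay, and consider

$$\dot x(t)=f(x(t),w_t),\qquad w(t+1)=h(x(t)),\qquad t\ge0. \tag{1}$$

Here $x(t)\in\mathbb R^n$, $w(t)\in\mathbb R^q$, and $w_t(\theta)=w(t+\theta)$ for $\theta\in[0,1]$. Thus $w_t$ stores the output $h(x)$ over $[t-1,t]$, and $w(t)$ is its oldest value.

A trajectory $z=(x,w)$ has state $z_t=(x(t),w_t)$ in $\mathscr Y=\mathbb R^n\times C([0,1],\mathbb R^q)$, with the supremum norm. The phase space is

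$$\mathscr M=\{(\xi,\eta)\in\mathscr Y:\eta(1)=h(\xi)\},$$

and $\Phi^t$ denotes the semiflow. For $h=\mathrm{id}$, system (1) is the general retarded equation studied in [1], and $\mathscr M$ is the usual space of continuous histories.

Let $f(0)=0$ and $h(0)=0$. The linearized system, with a forcing term $g$ for later use, is

$$\dot x=Ax+Bw_t+g,\qquad w(t+1)=Cx(t), \tag{2}$$

where $B$ is a matrix measure on $[0,1]$. Write $Bw_t=B_0w(t)+B_1w_t$, where $B_0$ is the atom at $0$. Put

$$B(s)=\int e^{s\theta}\,dB(\theta),\qquad \Delta(s)=sI-A-e^{-s}B(s)C .$$

The characteristic roots $\lambda_1,\lambda_2,\dots$ are the zeros of $\det\Delta$, repeated with multiplicity. They are ordered so that $\kappa_i=-\operatorname{Re}\lambda_i$ is nondecreasing.

**Assumption 1.**

(a) The maps $f$ and $h$ are analytic on open domains containing the origin.

(b) For some $r\ge1$, there are analytic functions $h_0=h,h_1,\dots,h_{r-1}$ of $\xi$ alone with $Dh_j\,f=h_{j+1}$ for $j<r-1$. The matrix $\Gamma=CA^{r-1}B_0$ is invertible.

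(c) The equilibrium is exponentially stable, that is, $\kappa_1>0$.

For $h=\mathrm{id}$ we have $r=1$, and (b) says only that the coefficient of $x(t-1)$ in the linearization is invertible. Shorter discrete delays and distributed delays are unrestricted. For a feedback loop, (b) is a relative degree condition [17].

Let $\beta_1,\dots,\beta_q$ be the eigenvalues of $\Gamma$, let $\gamma=\kappa_1/2$, and let $\mathcal B\subset\mathscr M$ be the basin of attraction of $0$. Since $w^{(r)}(t+1)=Dh_{r-1}(x(t))f(z_t)$, every trajectory is $C^{rk}$ for $t\ge k$, for each integer $k\ge0$.

### B. The Linear Semigroup

For $g=0$, system (2) generates a semigroup $U(t)$ on $X=\{(\xi,\eta):\eta(1)=C\xi\}$. Its generator is $\mathcal A(\xi,\eta)=(A\xi+B\eta,\eta')$.

This semigroup is a quotient of the usual history semigroup by a subspace that is annihilated in time one, so the standard spectral theory applies [2, Ch. 7]. The spectrum of $\mathcal A$ consists of the roots, with their multiplicities. Each right half-plane contains finitely many roots. If $d$ differs from every $\kappa_i$, then $U(t)=O(e^{-dt})$ on the spectral complement of the roots with $\kappa_i<d$.

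Set $\mathcal V=\{v:CA^jv=0\text{ for }0\le j<r-1\}$. Linearizing Assumption 1(b) shows that $Dh_j(0)=CA^j$ and that $B$ takes values in $\mathcal V$. If $g$ is also $\mathcal V$-valued, the first equation in (2) gives

$$(Cx)^{(j)}=CA^jx\quad(j<r),\qquad (Cx)^{(r)}=\Gamma w+CA^rx+CA^{r-1}(B_1w_t+g). \tag{3}$$

**Lemma 1.** *Let Assumption 1 hold.*

*(i) Let $0\le a\le1$, and let $z$ be an unforced linear trajectory with $w\in C^r([1-a,\infty))$. There is exactly one $y\in X$ with $U(a)y=z_0$. It satisfies $\|y\|\le c(\|z_0\|+\sup_{[1-a,1]}|w^{(r)}|)$.*

*(ii) The operator $L=\mathcal A^rU(1)$ is a bounded automorphism of $X$. In particular, $U(k)=\mathcal A^{-rk}L^k$ is injective with range $\operatorname{Dom}\mathcal A^{rk}$.*

**Lemma 2.** *Let Assumption 1 hold, and put $\mathfrak c=\pi^{-1}\sum_{l=1}^q|\beta_l|^{1/r}$.*

*(i) We have $\kappa_i=r\log|\lambda_i|+O(1)$, and $n(\sigma):=\#\{i:\kappa_i\le\sigma\}\sim\mathfrak c\,e^{\sigma/r}$. Each $\beta_l$ is the limit of $\lambda^re^\lambda$ along a sequence of roots tending to infinity.*

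*(ii) The roots can be partitioned into finite blocks whose spectral projections $P_1,P_2,\dots$ are real, have rank $O(2^k)$, and satisfy*

$$\|U(t)P_k\|\le c_t\,k\,2^{-kr(t-1)},\qquad t\ge0. \tag{4}$$

*(iii) For $t>1$, $U(t)=\sum_kU(t)P_k$. The generalized eigenvectors span a dense subspace of $X$.*

*Proof:* Both lemmas are proved in the Appendix.

### C. Problem Setting

We seek a nonlinear change of state that turns $\Phi^t$ into $U(t)$. Two kinds of resonance obstruct it.

**Assumption 2.** Sums of roots, with repetition allowed, satisfy the following conditions.

(a) No sum of two or more roots is a root.

(b) No sum $\mu$ of one or more roots satisfies $e^\mu\beta_l=\beta_{l'}$ for any $l,l'$.

Condition (b) prevents a sum of roots from translating one asymptotic chain of roots onto another. Since $|e^\mu|<1$, it holds automatically when $q=1$, and hence for all scalar equations and single feedback loops.

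**Remark 1.** Replacing $A$ by $A-\epsilon I$ and $B(s)$ by $e^{-\epsilon}B(s+\epsilon)$ moves every root by $-\epsilon$ and preserves the ratios $\beta_{l'}/\beta_l$. Each forbidden relation then holds for at most one $\epsilon\ge0$. So Assumption 2 holds for all but countably many members of this family.

## III. Koopman Formalism and Exact Linearization

### A. Koopman Operator

The Koopman semigroup acts on observables by $\mathcal K^t\psi=\psi\circ\Phi^t$. The main theorem supplies a vector-valued observable on which this action is given by $U(t)$.

**Theorem 1.** *Under Assumptions 1 and 2, there is a unique analytic map $\mathcal H:\mathcal B\to X$ with $\mathcal H(0)=0$, $D\mathcal H(0)=I$, and*

$$\mathcal H(\Phi^t\phi)=U(t)\mathcal H(\phi),\qquad \phi\in\mathcal B,\ t\ge0. \tag{5}$$

*It is an analytic diffeomorphism between neighborhoods of $0$ in $\mathscr M$ and $X$. Moreover, $\mathcal H(\phi)=\mathcal H(\phi')$ if and only if $\Phi^t\phi=\Phi^t\phi'$ for some $t$.*

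*Proof:* See the Appendix.

Thus $\mathcal H$ is injective on the basin whenever backward uniqueness holds. An example is $\dot x=F(x(t),x(t-1))$ with $F(\xi,\cdot)$ injective for each $\xi$.

**Proposition 1.** *Suppose that a linear system satisfies Assumption 1 and violates Assumption 2. Then adding a suitable homogeneous polynomial of degree at least two in $(x(t),w(t))$ preserves Assumption 1 and gives a system with no local analytic linearization tangent to the identity.*

*Proof:* See the Appendix.

A function $\psi$, analytic near $0$, is a *generalized eigenfunction* with eigenvalue $\mu$ if $e^{-\mu t}\mathcal K^t\psi(\phi)$ is a polynomial in $t$ of uniformly bounded degree for $\phi$ near $0$.

Choose a basis $(e_i)$ in each generalized eigenspace of $\mathcal A$, with $e_i$ belonging to $\lambda_i$. Let $e_i^*$ be the coordinate functionals composed with the spectral projections. For finitely supported multi-indices $\nu$, define

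$$\psi_\nu=\prod_i(e_i^*\circ\mathcal H)^{\nu_i}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) The generalized eigenfunctions with eigenvalue $\mu$ form a finite-dimensional space with basis $\{\psi_\nu:\nu\cdot\lambda=\mu\}$.*

*(ii) The number $\mathcal N(\sigma)$ of eigenvalues with real part at least $-\sigma$, counted with these multiplicities, satisfies*

$$\log\mathcal N(\sigma)=\frac\sigma r+(2+o(1))\sqrt{\frac{\mathfrak c\,\sigma}r},\qquad\sigma\to\infty. \tag{6}$$

*(iii) If $q=1$ and all roots are simple, there are modes $v_\nu\in\mathscr Y$ such that*

$$\Phi^t\phi=\sum_\nu e^{t\,\nu\cdot\lambda}\,\psi_\nu(\phi)\,v_\nu \tag{7}$$

*for every $\phi\in\mathcal B$ and all sufficiently large $t$. The series converges absolutely.*

*Proof:* See the Appendix.

By Lemma 2(i) and (6), the Koopman eigenvalues grow in number at the same exponential rate as the characteristic roots alone. The second term in (6) is analogous to the one in Oppenheim's count of factorizations of integers [18].

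### B. Finite-Dimensional Linear Surrogates

**Theorem 3.** *Under Assumptions 1 and 2, there is a forward invariant neighborhood $\mathcal U\subset\mathcal B$ of $0$ with the following properties.*

*(i) For every $p\ge1$ there are an analytic map $\boldsymbol\Psi:\mathcal B\to\mathbb R^p$, a matrix $\mathbf A$, and a linear map $\mathbf C:\mathbb R^p\to\mathscr Y$ such that*

$$\boldsymbol\Psi(\Phi^t\phi)=e^{t\mathbf A}\boldsymbol\Psi(\phi),\qquad\phi\in\mathcal B,\ t\ge0, \tag{8}$$

*and such that the following bound holds. Let $W$ be $\mathcal U$ or a compact subset of $\mathcal B$. Let $T>1$ satisfy $\Phi^T(W)\subset\mathcal U$, and let $\varepsilon>0$. Then*

$$\big\|\Phi^t\phi-\mathbf Ce^{t\mathbf A}\boldsymbol\Psi(\tilde\phi)\big\|\le c\,e^{-\gamma t}\Big(\|\phi-\tilde\phi\|+p^{-r(T-1)+\varepsilon}\Big) \tag{9}$$

*for all $\phi,\tilde\phi\in W$ and $t\ge T$. The constant depends only on the system, $W$, $T$ and $\varepsilon$.*

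*(ii) For every $T>1$ there is $c_T>0$ such that, for every $p\ge1$, every continuous $\mathcal E:\mathcal U\to\mathbb R^p$ and every map $\mathcal D:\mathbb R^p\to\mathscr Y$,*

$$\sup_{\phi\in\mathcal U}\|\Phi^T\phi-\mathcal D(\mathcal E(\phi))\|\ge c_T\,p^{-r\lfloor T\rfloor}. \tag{10}$$

*Proof:* See the Appendix.

The lifted dynamics (8) has no residual. Apart from $\varepsilon$, the exponents in (9) and (10) differ by at most $r$, which corresponds to one delay interval. The difference tends to zero as $T$ increases to an integer. The lower bound also applies to models with nonlinear latent dynamics.

**Remark 2.** Suppose that the compact set of Lipschitz histories used in [1] lies in the basin. Let $\tilde\phi$ be the state obtained by linear interpolation of $M$ equally spaced history samples. Then (9) gives the error $ce^{-\gamma t}(M^{-1}+p^{-r(T-1)+\varepsilon})$ for $t\ge T$, with $c$ independent of $M$ and $p$.

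## IV. Examples

**The Hill equation.** The scalar test problem of [1] is

$$\dot x=-x+\frac1{1+x(t-1)^2}.$$

Its equilibrium solves $x_*^3+x_*=1$, so $0.68<x_*<0.69$. The feedback has Lipschitz constant $3\sqrt3/8<1$, so every history is attracted. The roots solve $\lambda+1=be^{-\lambda}$ with $b=-2(1-x_*)\in(-0.64,-0.62)$. Assumption 1 holds with $q=r=1$, and it remains to check Assumption 2(a).

Write $\lambda+1=u+iv$. Then $u=-|b|e^{1-u}\cos v$ and $v=|b|e^{1-u}\sin v$. There is no real root, since $|b|e>1/e$. If $0<|v|\le\pi/2$, then $u\le0$ and $v/\sin v\ge|b|e>\pi/2$, which is impossible. Hence $\zeta=e^{-\lambda}=(\lambda+1)/b$ satisfies $|\operatorname{Im}\zeta|>2.45$ for every root.

A resonance among $m\ge2$ roots would give

$$\zeta_1\cdots\zeta_m=\zeta_1+\dots+\zeta_m+(m-1)/|b| .$$

For $m=2$ this reads $(\zeta_1-1)(\zeta_2-1)=1+1/|b|<3$, while the left side has modulus above $6$. For $m\ge3$, division by the product gives

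$$1\le m\,(2.45)^{1-m}+1.62\,(m-1)(2.45)^{-m}<0.73 .$$

So there is no resonance. The roots are simple, because $\Delta'(\lambda)=\lambda+2\ne0$.

All three theorems therefore apply. Positive histories stay positive, and the feedback is injective on positive numbers. Hence $\mathcal H$ linearizes this equation injectively on the whole set of positive histories.

**A resonance only at infinite frequency.** Take two uncoupled equations $\dot x_l=a_lx_l+b_lx_l(t-1)$ with $a_l<-b_l<0$. Let $\mu$ be the real root of the first, and choose $b_2=b_1e^\mu$. Then Assumption 2(b) fails.

Choose $a_2$ outside a countable set, so that no sum of two roots of the first equation is a root of the second. Now shift the two equations by $\epsilon$ and $2\epsilon$, as in Remark 1. The relation $b_2=b_1e^\mu$ persists, and every other potential relation in Assumption 2(a) depends on $\epsilon$. So (a) holds for all but countably many $\epsilon$, and (b) does not follow from it.

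**A degenerate delay.** For $\dot x=-x+x(t-1)^2$ we have $\Gamma=0$. The operator $U(1)$ has rank one, but $\Phi^1$ is injective on the open set of positive histories. This equation is not even topologically linearizable at $0$.

## V. Conclusion

An analytic DDE with a nondegenerate longest delay is linear in suitable coordinates near a stable, nonresonant equilibrium. Its Koopman eigenfunctions separate all states in the basin whose solutions do not merge. Finitely many of them give linear predictors whose accuracy exponent improves by $r$ with each delay interval. It remains to close the gap between (9) and (10), to treat periodic orbits, and to bound the amount of data needed to learn these dictionaries.

## VI. Appendix

**An algebra of symbols.** Let $\mathfrak M$ be the convolution algebra of measures $V$ on $[0,\infty)$ such that $|V|_\kappa=\int e^{-\kappa a}|dV(a)|$ is finite for some $\kappa$. Define

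$$V(s)=\int e^{sa}\,dV(a)\quad(\operatorname{Re}s\le-\kappa),\qquad (V\star w)(t)=\int dV(a)\,w(t+a).$$

We identify $V$ with its symbol $V(s)$ and call its atom at $0$ the *leading coefficient*. The remaining part has norm tending to zero as $\kappa\to\infty$. By the Neumann series, a square matrix over $\mathfrak M$ is therefore invertible if its leading coefficient is.

The symbol $1/s$ corresponds to the measure $-da$ and acts as a right inverse of differentiation. Put

$$G(s)=C(s-A)^{-1}B(s),\qquad\Theta(s)=I-e^{-s}G(s).$$

Then $s^rG(s)=\sum_{j\ge r-1}s^{r-1-j}CA^jB(s)$ is a matrix over $\mathfrak M$ with leading coefficient $\Gamma$. In particular, its inverse is also a matrix over $\mathfrak M$.

**Proof of Lemma 1:** (i) By (3), a continuation to $[-a,0]$ must satisfy the first equation of (2) together with

$$w(t)=\Gamma^{-1}\big[w^{(r)}(t+1)-CA^rx(t)-CA^{r-1}(B_1w_t+g(t))\big], \tag{11}$$

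where $g=0$. Express $x$ through $w$ by variation of constants from time $0$.

Equation (11) already holds for $t\ge0$, so its right side maps continuous extensions of $w$ to continuous extensions. This map is a contraction in the norm $\sup e^{\kappa t}|w(t)|$ for large $\kappa$, because $|B_1|_\kappa\to0$. Its fixed point satisfies the stated bound. By (3), the function $w(\cdot+1)-Cx$ has zero $r$th derivative on $[-a,\infty)$. It vanishes for $t\ge0$, hence everywhere.

(ii) A state belongs to $\operatorname{Dom}\mathcal A^r$ exactly when its trajectory is $C^r$ on $[0,\infty)$. By (i) with $a=1$, $U(1)$ maps $X$ bijectively onto this domain. Since $0$ is not a root, $L$ is bijective. It is bounded by the closed graph theorem, and it commutes with $\mathcal A^{-1}$. ∎

**Proof of Lemma 2:** (i) Away from the spectrum of $A$, we have $\det\Delta=\det(s-A)\det\Theta$. Also $s^rG(s)\to\Gamma$ uniformly as $\operatorname{Re}s\to-\infty$. Hence $\lambda_i^re^{\lambda_i}$ approaches the spectrum of $\Gamma$, which gives $\kappa_i=r\log|\lambda_i|+O(1)$.

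Choose $\vartheta\in[0,2\pi)$ with $i^re^{i\vartheta}\ne\beta_l/|\beta_l|$ for all $l$. As $\omega\to\infty$ in $\vartheta+2\pi\mathbb N$,

$$\Theta(i\omega-r\log\omega+\zeta)\to I-e^{-\zeta-i\vartheta}i^{-r}\Gamma \tag{12}$$

locally uniformly in $\zeta$. The limit is invertible when $\operatorname{Im}\zeta\in2\pi\mathbb Z$.

By Hurwitz's theorem, the strip $\omega<\operatorname{Im}s<\omega+2\pi$ contains exactly $q$ roots for large $\omega$. They satisfy $\lambda^re^\lambda=\beta_l+o(1)$, one for each $l$. The $l$th has decay rate at most $\sigma$ when $\omega\le(1+o(1))|\beta_l|^{1/r}e^{\sigma/r}$. Counting strips in both half-planes proves (i).

(ii) Put $\omega_k=\vartheta+2\pi2^k$. The first block consists of the roots with $|\operatorname{Im}\lambda|\le\omega_1$. For $k\ge2$, block $k$ consists of those with $\omega_{k-1}<|\operatorname{Im}\lambda|\le\omega_k$. The rank bound follows from (i), and it suffices to prove (4) for large $k$.

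The trajectory of $y=(\xi,\eta)$ has Laplace transform

$$\begin{aligned}\hat w&=\Theta^{-1}\Big[\int_0^1e^{-s\theta}\eta(\theta)\,d\theta+e^{-s}C(s-A)^{-1}\xi(s)\Big],\\ \hat x&=(s-A)^{-1}\big(\xi(s)+B(s)\hat w\big),\end{aligned} \tag{13}$$

where $\xi(s)=\xi-\int dB(\theta)\int_0^\theta e^{s(\theta-a)}\eta(a)\,da$. In the left half-plane, $\xi(s)=O(\|y\|)$. The trajectory of $P_ky$ at time $t'$ is the sum of the residues of $e^{st'}(\hat x,\hat w)$ in block $k$. We need it for $t'\in[t,t+1]$.

Enclose the upper half of the block in the rectangle with sides $\operatorname{Im}s=\omega_{k-1},\omega_k$ and $\operatorname{Re}s=-kr\log2\pm b$, where $b$ is a large constant. The lower half is symmetric. On the horizontal sides, $\Theta^{-1}$ is bounded by (12).

On a vertical side, let $\|\cdot\|_{\mathcal W}$ be the infimum of the total masses of measures whose Fourier transform agrees with a given function of $\operatorname{Im}s$. This is a Banach algebra norm. The functions $(2^{-k}s)^{\pm r}$ have bounded norm, since they extend to uniformly smooth, compactly supported functions of $2^{-k}\operatorname{Im}s$. The functions $(s^rG)^{\pm1}$ have bounded norm, since they belong to $\mathfrak M$.

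It follows that $\|e^{-s}G\|_{\mathcal W}\le ce^{-b}$ on the right side and $\|(e^{-s}G)^{-1}\|_{\mathcal W}\le ce^{-b}$ on the left side. Fix $b$ with $ce^{-b}\le1/2$. The Neumann series then gives $\|\Theta^{-1}\|_{\mathcal W}=O(1)$ on both.

The contour has length $O(2^k)$, and on it $|s|\asymp2^k$ and $|e^s|\asymp2^{-kr}$. Both $\hat x$ and the term of $\hat w$ containing $\xi(s)$ are $O(2^{kr-k}\|y\|)$ there. They contribute $O(2^{-kr(t-1)}\|y\|)$.

The remaining term is

$$\int_0^1\mathsf k(t'-\theta)\eta(\theta)\,d\theta,\qquad \mathsf k(v)=\frac1{2\pi i}\oint e^{sv}\Theta(s)^{-1}ds .$$

For $v\in[t-1,t+1]$, the horizontal sides contribute $O(2^{-krv})$ to $\mathsf k(v)$. Each vertical side contributes at most

$$c_t\,2^{-krv}\int\min\big(2^k,|v+a|^{-1}\big)\,|dm(a)|,$$

where $m$ has bounded mass. The minimum has integral $O(k)$ over any unit interval of $v$. This proves (4).

(iii) The series converges by (4). All spectral projections annihilate $y'=U(t)y-\sum_kU(t)P_ky$, so the trajectory of $y'$ decays faster than every exponential. Henry's theorem [19] states that such a solution of a linear autonomous retarded equation vanishes after a finite time. Lemma 1(ii) then gives $y'=0$. Thus the closed span of the generalized eigenvectors contains $U(2)X=\operatorname{Dom}\mathcal A^{2r}$, which is dense. ∎

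**Proof of Theorem 1:** We first construct the local inverse $\Pi$ of $\mathcal H$.

*Step 1: Coordinates.* Let $\mathsf O$ be the matrix with block rows $C,CA,\dots,CA^{r-1}$. Its product with $[A^{r-1}B_0\ \cdots\ B_0]$ is block triangular with diagonal blocks $\Gamma$. So it has a right inverse $\mathsf O^\dagger$. The local change of variables

$$\xi\mapsto\xi+\mathsf O^\dagger\big((h_j(\xi))_{j<r}-\mathsf O\xi\big)$$

is tangent to the identity and turns each $h_j$ into $CA^j\xi$.

In these coordinates, $\mathscr M$ coincides locally with $X$, and (1) is (2) with $g(t)=N(z_t)$. Here $N=\sum_{i\ge2}N_i$ takes values in $\mathcal V$, and its symmetric multilinear Taylor coefficients satisfy $\|N_i\|\le c^i$.

*Step 2: Spaces of trajectories.* For $\kappa>0$ and $R\ge1$, let $E(\kappa,R)$ be the Banach space of functions on $[0,\infty)$ that are $C^{rk}$ on $[k,\infty)$ for every $k\ge0$ and have finite norm

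$$\|z\|_{\kappa,R}=\sup_{j\ge0}\ \sup_{t\ge\lceil j/r\rceil}R^{-j}e^{\kappa t}|z^{(j)}(t)| .$$

Forward translations act on this space, and $V\star{}$ has norm at most $|V|_\kappa$. The definition and Leibniz's rule give

$$\|z^{(r)}(\cdot+1)\|_{\kappa,R}\le R^re^{-\kappa}\|z\|_{\kappa,R}, \tag{14}$$

$$\big\|t\mapsto N_i(z^1_t,\dots,z^i_t)\big\|_{\sum\kappa^l,\,\sum R^l}\le\|N_i\|\prod_{l=1}^i\|z^l\|_{\kappa^l,R^l}. \tag{15}$$

In (15), the superscripts $l$ are labels.

There is $c_0\ge1$, independent of $\kappa$, with the following property. Every unforced linear trajectory with $|z(t)|\le e^{-\kappa t}$ lies in $E(\kappa,c_0e^{\kappa/r})$, with norm bounded in terms of $\kappa$. Indeed, (2) and (3) bound the derivatives of order below $r$. For $j\ge r$, use

$$x^{(j)}=Ax^{(j-1)}+Bw^{(j-1)}_t,\qquad w^{(j)}(t+1)=CA^rx^{(j-r)}(t)+CA^{r-1}Bw^{(j-r)}_t .$$

Induction on $j$ closes as soon as $R\ge|A|+\|B\|$ and $R^r\ge(|CA^r|+\|CA^{r-1}B\|)e^\kappa$. By Lemma 2(i), we may enlarge $c_0$ so that also

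$$|\lambda_i|<c_0e^{(\kappa_i-\gamma)/r}\quad\text{for all }i. \tag{16}$$

*Step 3: Solving backward.* There are constants $K_0,\delta_0,c_1>0$, depending only on the linear part, such that the following holds whenever

$$\kappa\ge K_0,\qquad R^re^{-\kappa}\le\delta_0. \tag{17}$$

For every $\mathcal V$-valued $g\in E(\kappa,R)$, system (2) has a solution $\mathsf Sg\in E(\kappa,R)$. The operator $\mathsf S$ is linear, commutes with forward translations, and has norm at most $c_1$.

To see this, put $x=(s-A)^{-1}\star(Bw_t+g)$. This solves the first equation of (2), and $|(s-A)^{-1}|_\kappa\le(\kappa-|A|)^{-1}$. Substitute it into (11). By (14), the linear dependence of the right side on $w$ has norm

$$O\big(R^re^{-\kappa}+(\kappa-|A|)^{-1}+|B_1|_\kappa\big).$$

This is at most $1/2$ for suitable $K_0$ and $\delta_0$, so a Neumann series solves (11). Each of its terms commutes with translations. By (3), $w(\cdot+1)-Cx$ is then a polynomial. It decays, so it is zero.

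*Step 4: The formal series.* Take a large threshold $d_0$, different from every $\kappa_i$. It will be fixed in Step 5. Let $\mu_1,\dots,\mu_J$ be the distinct roots with real part above $-d_0$. Let $X_1,\dots,X_J$ be their generalized eigenspaces, and let $X_0$ be the spectral complement. Set

$$d_j=-\operatorname{Re}\mu_j-\gamma\quad(1\le j\le J),\qquad R_j=c_0e^{d_j/r}\quad(0\le j\le J).$$

Then $\gamma\le d_j\le d_0$. For $\alpha\in\mathbb N_0^{J+1}\setminus\{0\}$, put $E_\alpha=E(\alpha\cdot d,\alpha\cdot R)$.

Write $y=\sum_jy_j$ with $y_j\in X_j$. We construct bounded polynomial maps $Z_\alpha:X\to E_\alpha$, homogeneous of degree $\alpha_j$ in $y_j$, such that

$$Z_\alpha(U(a)y)(t)=Z_\alpha(y)(t+a),\qquad a\ge0. \tag{18}$$

For $|\alpha|=1$, take the linear trajectory of the corresponding $y_j$. It lies in $E_\alpha$ by Step 2.

For $|\alpha|\ge2$, let $g_\alpha$ be the part of multidegree $\alpha$ in $N(\sum_{\alpha'}(Z_{\alpha'})_t)$. It involves only indices $\alpha'\le\alpha$ with $\alpha'\ne\alpha$. It belongs to $E_\alpha$ by (15), and it inherits (18). We must solve (2) with $g=g_\alpha$.

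Define

$$\ell(\alpha)=\alpha\cdot d-\max\{d_j:\alpha_j>0\}\ \ge\ (|\alpha|-1)\gamma .$$

The key estimate is

$$(\alpha\cdot R)^re^{-\alpha\cdot d}\le(c_0|\alpha|)^re^{-\ell(\alpha)}\le c_0^r\big(1+\ell(\alpha)/\gamma\big)^re^{-\ell(\alpha)}. \tag{19}$$

Hence there is $K\ge K_0$, **independent of $d_0$**, such that $E_\alpha$ satisfies (17) whenever $\ell(\alpha)\ge K$. For these indices, set $Z_\alpha=\mathsf Sg_\alpha$.

*Step 5: The exceptional terms.* The indices with $\ell(\alpha)<K$ form a finite set that is closed under passing to smaller nonzero indices. Require $d_0>K+\gamma$. Then each of them has $\alpha_0\le1$. If $\alpha_0=1$, then $\sum_{j\ge1}\alpha_jd_j<K$, and the list of these indices does not depend on $d_0$. Let $|\alpha|\ge2$ and put $\mu=\sum_{j\ge1}\alpha_j\mu_j$.

*Case $\alpha_0=0$.* By induction, $g_\alpha=e^{\mu t}M(t)$ with $M$ a polynomial in $t$. By Assumption 2(a), $\Delta(\mu+\partial_t)$ is invertible on polynomials of bounded degree. So (2) has a unique solution of the same form, and uniqueness gives (18). By (16), $|\mu|<\alpha\cdot R$, and also $-\operatorname{Re}\mu>\alpha\cdot d$. Therefore every $t^ie^{\mu t}$ lies in $E_\alpha$.

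*Case $\alpha_0=1$.* Let $(x^0,w^0)$ be the trajectory of $y_0$. If $d_0>|A|$, its decay forces

$$x^0=\big((s-A)^{-1}B(s)\big)\star w^0,\qquad w^0(\cdot+1)=G\star w^0 .$$

For a polynomial $V(t)=\sum_it^iV_i$ with matrix coefficients over $\mathfrak M$, write $V\star w^0=\sum_it^i(V_i\star w^0)$.

A bounded linear functional of a state is given by a vector and a measure on $[0,1]$. Induction therefore gives $g_\alpha=e^{\mu t}M\star w^0$. Here $M(t)$ is such a polynomial, has columns in $\mathcal V$, and depends polynomially on $y_1,\dots,y_J$.

Look for $w=e^{\mu t}V\star w^0$ and $x=e^{\mu t}Q\star w^0$, with degree in $t$ at most that of $M$. System (2) holds if

$$Q=(s+\mu+\partial_t-A)^{-1}\big(B(s+\mu+\partial_t)V+M\big),\qquad e^\mu V(t+1)G=CQ(t).$$

Substitute the first equation into the second and multiply by $s^r$. On $\mathcal V$-valued polynomials, the operator $s^rC(s+\mu+\partial_t-A)^{-1}$ has entries in $\mathfrak M$ and leading coefficient $CA^{r-1}$. We thus obtain a finite square linear system over $\mathfrak M$ for the coefficients of $V$. Its leading coefficient is the operator

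$$V(t)\ \mapsto\ e^\mu V(t+1)\Gamma-\Gamma V(t).$$

The eigenvalues of this operator are $e^\mu\beta_l-\beta_{l'}$. They are nonzero by Assumption 2(b), so the system has a unique solution over $\mathfrak M$.

Inductively, replacing $y_j$ by $U(a)y_j$ for all $j\ge1$ replaces $M(t)$ by $e^{\mu a}M(t+a)$. By uniqueness, $V$ and $Q$ transform in the same way. This gives (18).

The symbols in this case are polynomials in $t$ and in finitely many coordinates of $y$. Their finitely many coefficient measures do not depend on $d_0$. Now fix $d_0$ so large that all of them have finite norm $|\cdot|_{d_0}$. Then $Z_\alpha$ is a finite sum of products of $t^ie^{\mu t}$ with elements of $E(d_0,R_0)$, so it belongs to $E_\alpha$.

*Step 6: Convergence.* Let $\|Z_\alpha\|$ be the supremum of $\|Z_\alpha(y)\|_{E_\alpha}$ over $\max_j\|y_j\|\le1$. Consider the formal series $\mathsf a(u)=\sum_\alpha\|Z_\alpha\|u^{|\alpha|}$. By (15) and Step 3, it is dominated coefficientwise by

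$$\mathsf p(u)+c_1\sum_{i\ge2}\|N_i\|\,\mathsf a(u)^i,$$

where the polynomial $\mathsf p$ collects the linear and exceptional terms.

The equation $\mathsf b=\mathsf p+c_1\sum_{i\ge2}\|N_i\|\mathsf b^i$ has an analytic solution with $\mathsf b(0)=0$, by the implicit function theorem. Induction on the degree shows that $\mathsf b$ dominates $\mathsf a$.

Hence $Z(y)=\sum_\alpha Z_\alpha(y)$ converges uniformly on $[0,\infty)$ for small complex $y$. Summing the integrated equations shows that it solves (1).

From now on, give $X$ the equivalent norm $\sup_{t\ge0}e^{\gamma t}\|U(t)y\|$, so that $\|U(t)\|\le e^{-\gamma t}$. Let $\Pi(y)$ be the initial state of $Z(y)$. Then $D\Pi(0)=I$, and (18) gives

$$\Phi^t\circ\Pi=\Pi\circ U(t). \tag{20}$$

*Step 7: Uniqueness and reality.* Suppose that two analytic solutions of (20), both fixing $0$ and tangent to the identity, first differ by a homogeneous term $Q$ of degree $m\ge2$. Then $U(t)Q(y)=Q(U(t)y)$.

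Evaluate the polarization of $Q$ on $m$ generalized eigenvectors. The orbit of the resulting vector is $e^{\mu t}$ times a polynomial, where $\mu$ is a sum of $m$ roots. By Assumption 2(a), this vector is zero. Lemma 2(iii) then gives $Q=0$.

So $\Pi$ is unique. Applying this to $\overline{\Pi(\bar y)}$ shows that $\Pi$ is real. By the inverse function theorem, it is a local analytic diffeomorphism.

Return to the original coordinates. Fix $\rho>0$ so that $\Pi$ is holomorphic, bounded and bi-Lipschitz on the complex ball of radius $\rho$, and is a diffeomorphism of the real ball onto an open subset of $\mathscr M$. Let $\mathcal U$ be the image of the open real ball of radius $\rho/3$.

*Step 8: Extension to the basin.* Given $\phi\in\mathcal B$, choose an integer $k$ with $\Phi^k\phi\in\mathcal U$. For $t\ge k$,

$$\Pi^{-1}(\Phi^t\phi)=U(t-k)\,\Pi^{-1}(\Phi^k\phi).$$

The left side is $C^{rk}$ in $t$, because the trajectory is $C^{rk}$ on $[k,\infty)$. Thus $\Pi^{-1}(\Phi^k\phi)\in\operatorname{Dom}\mathcal A^{rk}$, and Lemma 1(ii) allows us to define

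$$\mathcal H(\phi)=U(k)^{-1}\Pi^{-1}(\Phi^k\phi)=L^{-k}\,\frac{d^{rk}}{dt^{rk}}\Pi^{-1}(\Phi^t\phi)\Big|_{t=k+}. \tag{21}$$

By (20) and the injectivity of $U(k)$, this is independent of $k$ and satisfies (5). It is the only possible extension of $\Pi^{-1}$ with that property. The description of the fibers follows from the first expression in (21).

It remains to prove analyticity. Composition with an analytic map is analytic on spaces of $C^j$ paths over a compact interval. The implicit function theorem, applied to the integrated form of (1), shows that the trajectory depends analytically on $\phi$ in the uniform norm on compact intervals. Now iterate the identities $w^{(r)}(t+1)=Dh_{r-1}(x(t))f(z_t)$ and $\dot x=f(z_t)$. They show that the path $t\mapsto\Phi^t\phi$ depends analytically on $\phi$ in $C^{rk}([k,k+1],\mathscr Y)$. So the last expression in (21) is analytic. ∎

**Proof of Proposition 1:** We add $N=\Lambda(x(t),w(t))^m\,v$, where $\Lambda$ is a real linear functional and $v\in\mathcal V$ is real. This preserves Assumption 1.

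Suppose that a linearization $\Pi$ exists. Polarize its term of degree $m$ on linear solutions $e^{s_it}z_i$, $1\le i\le m$. By (20), this produces a solution $e^{st}(\bar x,\bar w)$ of (2), where

$$s=\sum_is_i,\qquad g=e^{st}\Big(\prod_i\Lambda z_i\Big)v .$$

Its initial state is bounded by a constant times the product of the norms of the $m$ initial states. For any finite list of nonzero vectors, we can choose $\Lambda$ to be nonzero on all of them.

Suppose that Assumption 2(a) fails. Choose the $s_i$ so that $s$ is a root, and let $u\ne0$ be a row vector with $u\Delta(s)=0$.

We claim that $u$ does not annihilate $\mathcal V$. Otherwise $uB=0$ and $uA=su$, so $uA^iB_0=0$ for all $i$. Also, $u$ would lie in the row space of $\mathsf O$. Since $\mathsf O[A^{r-1}B_0\ \cdots\ B_0]$ is invertible, this forces $u=0$.

Choose $v$ with $uv\ne0$. Then $\Delta(s)\bar x=(\prod_i\Lambda z_i)v$ has no solution, a contradiction.

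Suppose instead that $e^\mu\beta_l=\beta_{l'}$, where $\mu=s_1+\dots+s_{m-1}$ is a sum of roots. By Lemma 2(i), there are roots $s_m\to\infty$ with $s_m^re^{s_m}\to\beta_l$. Normalize $z_m=(x_m,w_m)$ by $|w_m|=1$. Then $x_m\to0$ and the initial states are bounded. Along a subsequence, $z_m\to z_\infty\ne0$.

Let $u\Gamma=\beta_{l'}u$ with $u\neq0$, and take $v=B_0v'$ with $v'$ real and $uv'\ne0$. Take $\Lambda$ nonzero on $z_1,\dots,z_{m-1},z_\infty$. System (2) gives

$$\bar w=e^{-s}G(s)\bar w+\Big(\prod_i\Lambda z_i\Big)e^{-s}C(s-A)^{-1}B_0v' .$$

Both $e^{-s}G(s)$ and $e^{-s}C(s-A)^{-1}B_0$ converge to $\Gamma/\beta_{l'}$, and $\bar w$ stays bounded. Multiplying by $u$ and passing to the limit gives $uv'=0$, a contradiction. ∎

**Proof of Theorem 2:** (i) By (5), $\psi_\nu$ is a generalized eigenfunction with eigenvalue $\nu\cdot\lambda$. These functions are linearly independent, because $\mathcal H$ is a local diffeomorphism. Only finitely many $\nu$ give the same eigenvalue, since $\kappa_1>0$ and $\kappa_i\to\infty$.

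Conversely, let $\psi$ be a generalized eigenfunction with eigenvalue $\mu$. Restrict each homogeneous Taylor term of $\psi\circ\Pi$ to a finite sum of generalized eigenspaces. By linear algebra, only monomials with $\nu\cdot\lambda=\mu$ can occur. Subtract these finitely many monomials. The remainder vanishes near $0$ on a dense subspace, by Lemma 2(iii), so it vanishes near $0$.

(ii) Put $S(\sigma)=\sum_{\nu\cdot\kappa\le\sigma}e^{-\nu\cdot\kappa/r}$. By Lemma 2(i), as $s\downarrow0$,

$$\log\int e^{-s\sigma}dS(\sigma)=-\sum_i\log\big(1-e^{-(1/r+s)\kappa_i}\big)=\sum_ie^{-(1/r+s)\kappa_i}+O(1)\sim\frac{\mathfrak c}{rs}.$$

Kohlbecker's Tauberian theorem [20, Thm. 4.12.1] states that, for nondecreasing $S$, the relation $\log\int e^{-s\sigma}dS\sim a/s$ implies $\log S(\sigma)\sim2\sqrt{a\sigma}$. Hence $\log S(\sigma)\sim2\sqrt{\mathfrak c\sigma/r}$.

The upper bound in (6) follows from $\mathcal N(\sigma)\le e^{\sigma/r}S(\sigma)$.

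For the lower bound, consider the pairs $(\nu,i)$ with $\nu\cdot\kappa+\kappa_i\le\sigma$. Increasing $\nu_i$ by one maps them to indices counted by $\mathcal N(\sigma)$, with at most $\sigma/\kappa_1$ preimages each. Therefore

$$\frac\sigma{\kappa_1}\,\mathcal N(\sigma)\ge\sum_{\nu\cdot\kappa\le\sigma-\kappa_1}n(\sigma-\nu\cdot\kappa)\ge c\,e^{\sigma/r}S(\sigma-\kappa_1).$$

(iii) For $q=1$, (12) shows that $\Theta^{-1}$ is bounded on circles of a fixed small radius about the large roots. Integrating (13) over these circles gives

$$\|e^{3\lambda_i}e_i^*(y)e_i\|\le c|\lambda_i|^{-2r}\|y\|,$$

which is summable in $i$. So for $t\ge3$ the series $U(t)y=\sum_ie^{t\lambda_i}e_i^*(y)e_i$ converges absolutely, and the sum of the norms tends to zero as $t\to\infty$.

Insert this series, with $y=\mathcal H(\phi)$, into the multilinear Taylor series of $\Pi$. The result converges absolutely for large $t$, and collecting monomials gives (7). ∎

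**Proof of Theorem 3:** (i) For $m\ge4$, put $k_m=\lfloor\frac12\log_2m\rfloor$. Consider the real polynomials in $P_1y,P_2y,\dots$ that are homogeneous of degree $n_k$ in $P_ky$, where

$$\sum_{k\le k_m}n_k\le m^2,\qquad\sum_{k>k_m}k\,n_k\le m. \tag{22}$$

Their span $\mathcal P_m$ is finite-dimensional and invariant under composition with $U(t)$.

The first constraint involves $O(\sqrt m)$ variables, so it allows $2^{o(m)}$ monomials. For every $u\in(0,1/2)$, the second allows at most $u^{-m}\prod_k(1-u^k)^{-c2^k}$ monomials, and this product is finite. Thus $\dim\mathcal P_m\le2^{m+o(m)}$.

Given $p$, take the largest $m$ with $\dim\mathcal P_m\le p$. Then $p\le2^{m+o(m)}$. Let $\boldsymbol\Psi$ be a basis of $\mathcal P_m$ composed with $\mathcal H$, padded with zeros. If there is no such $m$, take $\boldsymbol\Psi=0$. Invariance gives (8).

Let $\Pi_m$ be the sum of the Taylor terms of $\Pi$ whose block degrees satisfy (22). Define $\mathbf C$ by $\mathbf C\boldsymbol\Psi=\Pi_m\circ\mathcal H$.

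Let $\tilde\phi\in W$ and $y=\mathcal H(\tilde\phi)$. Then $\|y\|$ is bounded uniformly on $W$, and $\|U(T)y\|<\rho/3$. Fix $0<\varepsilon'<\min\{\varepsilon,r(T-1)\}$. For $t\ge T$, set

$$F(\zeta_1,\zeta_2)=\Pi\Big(\zeta_1\sum_{k\le k_m}U(t)P_ky+\sum_{k>k_m}\zeta_2^k\,U(t)P_ky\Big).$$

Suppose that $|\zeta_1|\le2$ and $|\zeta_2|\le2^{r(T-1)-\varepsilon'}$. By (4) and Lemma 2(iii), the argument of $\Pi$ has norm at most

$$e^{-\gamma(t-T)}\Big(\frac{2\rho}3+c\sum_{k>k_m}k\,2^{-\varepsilon'k}\Big)<\rho\,e^{-\gamma(t-T)}$$

for large $m$. So $F$ is holomorphic on this bidisc and bounded by $ce^{-\gamma t}$.

We have $F(1,1)=\Phi^t\tilde\phi$. Its Taylor polynomial of bidegree $(m^2,m)$, evaluated at $(1,1)$, is $\Pi_m(U(t)y)=\mathbf Ce^{t\mathbf A}\boldsymbol\Psi(\tilde\phi)$. By Cauchy's estimates, these differ by at most

$$c\,e^{-\gamma t}\big(2^{-m^2}+2^{-m(r(T-1)-\varepsilon')}\big)\le c\,e^{-\gamma t}p^{-r(T-1)+\varepsilon}.$$

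The finitely many small $p$ are absorbed into the constant, since $\Pi_m(0)=0$. Finally, $\mathcal H$ is Lipschitz on $W$ and $\Pi$ is Lipschitz on its ball. Hence $\|\Phi^t\phi-\Phi^t\tilde\phi\|\le ce^{-\gamma t}\|\phi-\tilde\phi\|$ for $t\ge T$, which proves (9).

(ii) We use the antipodal argument of DeVore, Howard and Micchelli [21]. Write $T=k+a$ with $k=\lfloor T\rfloor$.

Place $p+1+n(rk+1)$ disjoint translates of a smooth $\mathbb R^q$-valued bump, scaled to width comparable to $1/p$, inside $(0,1-a)$. In their span, impose the linear conditions $B\eta^{(j)}=0$ for $0\le j\le rk$. A space of dimension at least $p+1$ remains, and on it $\|\eta^{(rk)}\|_\infty\le cp^{rk}\|\eta\|_\infty$.

For such $\eta$, the state $y'=(0,\eta)$ lies in $\operatorname{Dom}\mathcal A^{rk}$, and $\mathcal A^{rk}y'=(0,\eta^{(rk)})$. The $w$-component of the trajectory of $\mathcal A^{rk}y'$ vanishes on $[1-a,1]$. By (3) and the imposed conditions, it is $C^r$ on $[1-a,\infty)$.

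Lemma 1(i) therefore gives $y''$ with $U(a)y''=\mathcal A^{rk}y'$ and $\|y''\|\le cp^{rk}\|y'\|$. Then $y=L^{-k}y''$ satisfies $U(T)y=y'$. We have thus found a $(p+1)$-dimensional subspace of $X$ on which

$$\|U(T)y\|\ge c\,p^{-rk}\|y\| .$$

By the Borsuk–Ulam theorem, its sphere of radius $\rho/4$ contains a point $y$ with $\mathcal E(\Pi(y))=\mathcal E(\Pi(-y))$. The two states receive the same prediction. At time $T$ they equal $\Pi(\pm U(T)y)$, and these are at least $cp^{-rk}$ apart because $\Pi$ is bi-Lipschitz. This proves (10). ∎

## References

[1] S. M. Rajkumar, D. Barman, K. V. Singh, and D. Goswami, "On data-driven Koopman representations of nonlinear delay differential equations," arXiv:2604.03086, 2026.

[2] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

[3] V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*. Springer, 1983.

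[4] Y. Lan and I. Mezić, "Linearization in the large of nonlinear systems and Koopman operator spectrum," *Physica D*, vol. 242, 2013.

[5] I. Mezić, "Spectrum of the Koopman operator, spectral expansions in functional spaces, and state-space geometry," *J. Nonlinear Sci.*, vol. 30, 2020.

[6] H. M. Rodrigues and J. Solà-Morales, "An invertible contraction that is not $C^1$-linearizable," *C. R. Math. Acad. Sci. Paris*, vol. 340, 2005.

[7] N. Sternberg, "A Hartman–Grobman theorem for a class of retarded functional differential equations," *J. Math. Anal. Appl.*, vol. 176, 1993.

[8] G. Farkas, "A Hartman–Grobman result for retarded functional differential equations with an application to the numerics around hyperbolic equilibria," *Z. Angew. Math. Phys.*, vol. 52, 2001.

[9] T. Faria and L. T. Magalhães, "Normal forms for retarded functional differential equations and applications to Bogdanov–Takens singularity," *J. Differential Equations*, vol. 122, 1995.

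[10] C. M. Groothedde and J. D. Mireles James, "Parameterization method for unstable manifolds of delay differential equations," *J. Comput. Dyn.*, vol. 4, 2017.

[11] G. Buza and G. Haller, "Existence of spectral submanifolds in time delay systems," arXiv:2512.22062, 2025.

[12] G. Buza, "Smooth invariant foliations and Koopman eigenfunctions about stable equilibria of semiflows," *J. Differential Equations*, vol. 440, 2025.

[13] E. M. Wright, "The non-linear difference-differential equation," *Quart. J. Math.*, vol. 17, 1946; "A non-linear difference-differential equation," *J. Reine Angew. Math.*, vol. 194, 1955.

[14] R. Bellman and K. L. Cooke, *Differential-Difference Equations*. Academic Press, 1963.

[15] Y. Li and G. Zhang, "Nearly optimal Kolmogorov widths under holomorphic mappings," arXiv:2608.05581, 2026.

[16] A. Cohen and R. DeVore, "Kolmogorov widths under holomorphic mappings," arXiv:1502.06795, 2015.

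[17] A. Isidori, *Nonlinear Control Systems*, 3rd ed. Springer, 1995.

[18] A. Oppenheim, "On an arithmetic function (II)," *J. London Math. Soc.*, vol. 2, 1927.

[19] D. Henry, "Small solutions of linear autonomous functional differential equations," *J. Differential Equations*, vol. 8, 1970.

[20] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*. Cambridge University Press, 1987.

[21] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.
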